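\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Where Do the Anchors Go? Contrastive Guiding under Exact Local Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In FedFM-Lite, clients train their features against shared category anchors with the contrastive-guiding (CG) loss, and the anchors are then recomputed from the trained features. We ask where this loop takes the anchors. We assume $C\ge3$ categories, full participation, unit-norm anchors, unit-norm features of unrestricted sign, and clients that minimize the CG loss exactly. The anchors then obey a closed recursion. The data enter it only through the initial anchors and the weight $\gamma_c$ that the server gives to the new local anchors of category $c$. If all $\gamma_c\le1/2$, we prove that at every temperature $\alpha$ the recursion decreases a Gaussian energy that contains no category frequencies, and that it converges to a regular simplex from every linearly independent start. For such starts and a common weight $\gamma$, we also prove convergence with a non-asymptotic bound when $\alpha\ge1$ or $\gamma\le\alpha/16$. We compute the exact local rate: for $\gamma=1$, the temperature $\alpha=1/(C-1)$ is optimal and gives quadratic convergence. A small training error $\varepsilon$ changes the limiting geometry by $O(\sqrt\varepsilon)$. With nonnegative features, by contrast, two categories can merge permanently. Global convergence for $\gamma=1$ and $\alpha<1$ remains open.
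\end{abstract}

\section{Introduction}

In federated learning (FL)~\cite{fedavg}, clients with different label distributions tend to learn incompatible features. FedFM, proposed by Ye et al.~\cite{fedfm}, counters this with one shared \emph{anchor} per category, the mean feature of that category. Its contrastive-guiding (CG) loss attracts each feature to its own anchor and repels it from the others. In the variant FedFM-Lite, clients compute their anchors \emph{after} local training. The new anchors are therefore averages of features that have just been fitted to the old anchors.

Ye et al.\ argue informally that repeated CG steps widen the gaps between categories. Their convergence theorem concerns the $\ell_2$ loss. It relies on category means being the best anchors for given features, which is false for CG. This leaves a basic question: \emph{where do the anchors go, and what do they retain about the data?}

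In this paper, we study the question for clients that solve their local problems accurately, with full participation, normalized anchors and normalized signed features. Under exact training, the networks, the sample sizes and the schedule of model averaging all drop out. What remains is a map on $C$ points of a sphere. All points move at once, each toward its own best response to the others, with a weight $\gamma_c$ set by the aggregation rule.

These moves need not be small, so the usual descent argument for gradient methods does not apply. We replace it by an inequality for spherical midpoints. It shows that any weights $\gamma_c\le1/2$ decrease a Gaussian energy, whatever the temperature. To exclude non-optimal critical points, we write each round as multiplication by a $C\times C$ matrix. Products of these matrices stay bounded when the initial anchors are linearly independent, and only the regular simplex is compatible with that.

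Under the assumptions above, our contributions are the following:
\begin{enumerate}
\item We derive a closed recursion for the anchors of FedFM-Lite with CG (Theorem 1).
\item For $\gamma_c\le1/2$ and any temperature, we prove that the recursion converges. From every linearly independent start the limit is a regular simplex, however imbalanced the categories are (Theorem 2).
\item For such starts and a common weight $\gamma$, we give a non-asymptotic bound when the temperature satisfies $\alpha\ge1$ or $\alpha\ge16\gamma$ (Theorem 3).
\item We find the exact local rate and the optimal temperature $1/(C-1)$ for $\gamma=1$ (Theorem 4), and we prove stability under small training errors (Corollary 1).
\end{enumerate}

Section II discusses related work and Section III fixes the setting. Section IV derives the recursion and Section V states the convergence results. Section VI treats nonnegative features. Proofs are in the Appendix.

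\section{Related Work}

\subsection{Anchors in Federated Learning}
FedProto~\cite{fedproto} and FedFM~\cite{fedfm} prove stationarity bounds for model parameters under distance-based matching. They do not identify the limiting anchors. FedProc~\cite{fedproc} earlier used the contrastive loss with cosine similarity and temperature $1$, and also computes prototypes after local training. The closest analysis of the feedback loop is that of Wu et al.~\cite{cafedcl}. They postulate a linear contraction toward a center determined by the data, and bound the accumulated error. We derive the loop from the loss, and find that under exact training no such center appears.

Other methods impose separation by design. FedETF~\cite{fedetf} fixes a simplex classifier, and ProtoNorm~\cite{protonorm} minimizes a hyperspherical energy on the server. In our setting, CG with damped averaging performs such a minimization by itself.

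\subsection{Simplex Geometry and Repulsive Dynamics}
The regular simplex is the geometry of neural collapse~\cite{papyan}, usually studied with features treated as free variables~\cite{mixon,fang}. For balanced labels it minimizes supervised and prototype contrastive losses~\cite{graf,koromilas}. Imbalance distorts the minimizers of cross-entropy and contrastive losses~\cite{fang,nguyen}, and rebalancing the loss restores the simplex~\cite{jeong}. These results describe minimizers. We prove convergence of an iteration whose loss is not rebalanced.

Our energy is the uniformity potential of~\cite{wangisola}, and optimality of the simplex for it is classical~\cite{cohnkumar}. Geshkovski et al.~\cite{geshkovski} show that it decreases along repulsive self-attention flow. That flow is the infinitesimal counterpart of our recursion. Standard saddle avoidance for gradient methods~\cite{leesaddle} requires small steps and covers almost every start. Our result allows simultaneous best responses, with a damping threshold independent of $C$ and $\alpha$, and covers an explicit set of starts. Table~\ref{tab} summarizes the comparison.

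Several tools are borrowed. Determinant potentials are familiar from scaling problems~\cite{forster}. The matrix $Z$ in Appendix~\ref{app:global} is the usual dual certificate of low-rank semidefinite programming~\cite{boumal}. The splitting of simplex perturbations into symmetry sectors has been used for attention dynamics~\cite{pinned}.

\begin{table}[h]
\centering
\caption{Comparison with the closest results.}\label{tab}
\begin{tabular}{lll}
\hline
Work & Object & Conclusion\\
\hline
\cite{fedproto,fedfm} & SGD with distance-based matching & stationarity bound\\
\cite{cafedcl} & postulated linear anchor model & error recursion\\
\cite{koromilas,jeong} & balanced labels or rebalanced loss & minimizers are simplices\\
\cite{geshkovski} & continuous-time repulsive attention & energy decreases\\
This paper & exact CG rounds, $\gamma_c\le1/2$, any imbalance & simplex from every independent start\\
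\hline
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Notations}
There are $K$ clients and $C\ge3$ categories, and features lie in $\mathbb R^d$ with $d\ge2$. Client $k$ has a dataset $\mathcal B_k$, whose samples of category $c$ form $\mathcal B_{k,c}$. Every category is held by some client. We write $n=C-1$ and $\beta=1/\alpha$, where $\alpha>0$ is the temperature.

The anchors $a_1,\dots,a_C$ are the unit rows of a matrix $A$, with Gram matrix $G=AA^\top$. Let $\Omega$ be the set of such $A$ whose rows are not all equal. We call $A$ a \emph{regular simplex} if $G=G^*$, where $G^*$ has unit diagonal and off-diagonal entries $-1/n$. The set of regular simplices is $\mathcal S$. The CG loss of a unit feature $u$ of category $c$ is
\begin{equation}
q_c(u)=-\log\frac{e^{\beta\ip u{a_c}}}{\sum_je^{\beta\ip u{a_j}}}=\log\big(1+\phi_c(u)\big),
\qquad \phi_c(u)=\sum_{j\ne c}e^{\beta\ip u{a_j-a_c}} .
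\end{equation}

In round $t$, every client receives $A^{(t)}$ and trains on $F_k+\lambda Q_k$, the task loss plus $\lambda>0$ times the average CG loss. It then reports the mean normalized feature of each category that it holds. Let $\bar u_c$ be a convex combination of the reports for category $c$. The server sets
\begin{equation}\label{eq:server}
a_c^{(t+1)}=\mathsf N\big((1-\gamma_c)a_c^{(t)}+\gamma_c\bar u_c\big),\qquad \mathsf N(v)=v/\|v\|,
\end{equation}
with fixed weights $\gamma_c\in(0,1]$. We write $\Gamma=\diag(\gamma_c)$.

Both aggregation rules of~\cite{fedfm} have this form. Weighted aggregation has $\gamma_c=1$. Uniform aggregation substitutes the old global anchor for each missing report, so $\gamma_c$ is the fraction of clients that hold category $c$. Under either rule, averaging the aggregate with the old anchor halves every $\gamma_c$. FedFM specifies normalized features. Normalizing the anchors too is our convention; it is used in~\cite{cafedcl}, and it has no effect under exact training when $\gamma_c=1$.

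\subsection{Motivation}
One might expect the loop to minimize the CG loss jointly over features and anchors. To see that it does something else, let $\pi_c$ be the category frequencies. Take $A\in\mathcal S$, put every feature at its anchor, and differentiate $\sum_c\pi_cq_c$ in $a_j$ with the features fixed. All wrong categories have the same softmax probability $p$. The tangential gradient is therefore $\beta p$ times the projection of $\sum_c\pi_ca_c$ onto $a_j^\perp$. It vanishes for all $j$ only when $\pi$ is uniform.

Thus, under any imbalance, the limit that we obtain is not even a stationary point of the joint CG objective. A different potential is needed.

\section{The Anchor Recursion}

\subsection{Optimization Problem}
All samples of category $c$ face the same function $q_c$, on every client. We first describe its minimizer.

\textbf{Lemma 1} (Best response). \emph{For $A\in\Omega$, the function $q_c$ has a unique minimizer $h_c$ on the unit sphere. It is the unique unit vector for which, for some $\rho_c>0$,}
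\begin{equation}\label{eq:br}
\rho_ch_c=a_c-\sum_{j\ne c}P_{cj}a_j,\qquad
P_{cj}=\frac{e^{\beta\ip{h_c}{a_j}}}{\sum_{l\ne c}e^{\beta\ip{h_c}{a_l}}} .
\end{equation}
\emph{Moreover $\ip{h_c}{a_c}>0$, and $h_c,\rho_c$ are analytic in $A$. The map}
\begin{equation}\label{eq:psi}
\Psi(A)_c=\mathsf N\big((1-\gamma_c)a_c+\gamma_ch_c\big)
\end{equation}
\emph{sends $\Omega$ into $\Omega$.}

We set $P_{cc}=0$ and write $H=H(A)$ for the matrix with rows $h_c$.

\subsection{Federated Implementation}

\textbf{Assumption 1} ($\varepsilon$-accurate local training). \emph{After local training in each round, the average of $q_c$ over every nonempty $\mathcal B_{k,c}$ is at most $q_c(h_c)+\varepsilon$.}

We call the case $\varepsilon=0$ \emph{exact training}. The task loss does not conflict with this assumption. Suppose the extractor can assign arbitrary vectors to the local inputs, and $F_k$ is the unregularized cross-entropy of a linear head. Choose distinct unit vectors $v_c$ arbitrarily close to $h_c$. Use them as the rows of the head, and map category $c$ to $sv_c$ with $s\to\infty$. Then $F_k\to0$ while $Q_k$ is arbitrarily close to its minimum. Hence every model sufficiently close in value to the infimum of $F_k+\lambda Q_k$ satisfies Assumption 1 for a given $\varepsilon>0$.

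\textbf{Theorem 1} (Closed recursion). \emph{Let $A^{(t)}\in\Omega$. Under Assumption 1,}
\begin{equation}\label{eq:err}
\|\bar u_c-h_c\|\le\sqrt{2\varepsilon/\nu_c},\qquad \nu_c=\frac{\beta\rho_c\,\phi_c(h_c)}{1+\phi_c(h_c)} .
\end{equation}
\emph{In particular, exact training gives $A^{(t+1)}=\Psi(A^{(t)})$.}

\subsection{Further Discussions}
The map $\Psi$ involves neither $\lambda$, the sample sizes, the architectures, nor the frequency of model averaging. Under exact training, a client that knows $A^{(0)}$ and $\Gamma$ can compute all later anchors without communication. The same reasoning separates the two losses of~\cite{fedfm}. For $\ell_2$ guiding the best response is $a_c$ itself, so the anchors never move.

Theorem 1 uses the timing of FedFM-Lite. It does not cover the original FedFM, which computes anchors from the averaged model.

\section{Convergence Analysis}

Except in Corollary 1, this section assumes exact training, so $A^{(t+1)}=\Psi(A^{(t)})$ with $A^{(0)}\in\Omega$. Define the Gaussian energy
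\begin{equation}
E(A)=\sum_c\phi_c(a_c)=\sum_{c\ne j}e^{-\beta\|a_c-a_j\|^2/2},
\end{equation}
where the last sum is over ordered pairs. The next lemma takes the place of the monotonicity that $\ell_2$ guiding enjoys.

\textbf{Lemma 2} (Energy descent). \emph{If all $\gamma_c\le1/2$, then for every $\alpha>0$ and $A\in\Omega$,}
\[
E(\Psi(A))\le E(A)-\sum_c\gamma_c\big(\phi_c(a_c)-\phi_c(h_c)\big).
\]

The multipliers $\rho_c$ control the distance from the simplex.

\textbf{Lemma 3} (Deficit). \emph{For $A\in\Omega$, put $x_c=n\rho_c/C$ and $\Delta=\sum_c(1-x_c)$. Then}
\[
\|G-G^*\|_F^2\le24\,C\max\{1,\alpha\}\,\Delta .
\]

\textbf{Theorem 2} (Convergence at every temperature). \emph{Let $\alpha>0$ and all $\gamma_c\le1/2$.}
\begin{enumerate}
\item[(i)] \emph{For all $C$ and $d$, the sequence $A^{(t)}$ converges to a critical point of $E$ on the product of spheres.}
\item[(ii)] \emph{If the initial anchors are linearly independent, the limit is a regular simplex.}
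\end{enumerate}

Part (ii) requires $d\ge C$, as in the experiments of~\cite{fedfm}. Some condition on the start is necessary, because every critical point of $E$ in $\Omega$ is fixed by $\Psi$. Under uniform aggregation, $\gamma_c\le1/2$ says that each category is missing from at least half of the clients. Severe label skew thus supplies the damping.

\textbf{Theorem 3} (Non-asymptotic bound). \emph{Let all $\gamma_c$ equal $\gamma\in(0,1]$, and suppose that $\alpha\ge1$ or $\gamma\le\alpha/16$. If the initial anchors are linearly independent, then $A^{(t)}$ converges to a regular simplex, and}
\[
\sum_{t=0}^\infty\|G^{(t)}-G^*\|_F^2\le\frac{1800\,C\max\{1,\alpha\}}{\gamma}\,\log\frac{eC}{\det G^{(0)}} .
\]

The first case includes undamped averaging at temperature $1$, the choice made in FedProc. The second gives a bound linear in $1/\alpha$ when $\gamma=\alpha/16$ and $\alpha<1$. A nearly degenerate start costs only a logarithm.

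For the local rate, let $\dist(A,\mathcal S)$ be measured in the norm $(\sum_c\|\delta_c\|^2/\gamma_c)^{1/2}$, and put
\[
\mu=\frac{(C-1)\alpha-1}{(C-1)\alpha+1}.
\]

\textbf{Theorem 4} (Local rate and optimal temperature). \emph{Let $d\ge C$, $\alpha>0$ and $\gamma_c\in(0,1]$. There is $r<1$ such that, near $\mathcal S$,}
\[
\dist(\Psi(A),\mathcal S)\le r\dist(A,\mathcal S)+O\big(\dist(A,\mathcal S)^2\big),
\]
\emph{and every orbit that comes close enough to $\mathcal S$ converges to a point of $\mathcal S$. For a common weight $\gamma$, the least such $r$ is the maximum of $|1-\gamma+\gamma z|$ over $z\in\{0,\mu/n,\mu\}$, with $z=\mu$ omitted if $C=3$. In particular, for $\gamma=1$ we have $r=|\mu|$ if $C\ge4$ and $r=|\mu|/2$ if $C=3$. At $\alpha=1/(C-1)$ this factor vanishes and convergence is quadratic.}

For example, with $\gamma=1$ and $\alpha=0.1$, the factor is $1/19$ for ten categories and $89/109$ for one hundred. For $\alpha\ge1$ and $C\ge4$ we get $1-r=2\gamma/(n\alpha+1)$, which matches the time scale $C\alpha/\gamma$ of Theorem 3.

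\textbf{Corollary 1} (Inexact training). \emph{Fix $A^{(0)},\alpha,\Gamma$ as in Theorem 2(ii) or Theorem 3. There are $\varepsilon_0,\kappa>0$, depending only on these, such that every run of \eqref{eq:server} satisfying Assumption 1 with $\varepsilon\le\varepsilon_0$ has $\limsup_t\|G^{(t)}-G^*\|_F\le\kappa\sqrt\varepsilon$.}

We have not proved global convergence for $\gamma=1$ and $\alpha<1$. Since $\mu\to-1$ as $\alpha\to0$, an oscillation of period two is the natural obstruction. It does not occur.

\textbf{Proposition 1.} \emph{Let all $\gamma_c=1$. For all $C,d,\alpha$ and $A\in\Omega$, if $\Psi(\Psi(A))=A$ then $\Psi(A)=A$.}

\section{A Variant: Nonnegative Features}

Signed features are available with a linear projection head. The experiments of~\cite{fedfm} use the penultimate layer of a ResNet, which is nonnegative, so the simplex is out of reach. For the supervised contrastive loss, nonnegativity leads to orthogonal minimizers~\cite{kini}. For the anchor loop, the outcome depends on the start.

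\textbf{Proposition 2.} \emph{Let all $\gamma_c=1$ and $\alpha>0$. Restrict anchors and features to nonnegative unit vectors, and let clients minimize $q_c$ exactly over that set.}
\begin{enumerate}
\item[(i)] \emph{For $A\in\Omega$, the best response satisfies \eqref{eq:br} with the right side of the first equation replaced by its positive part. Hence the support of an anchor cannot grow.}
\item[(ii)] \emph{If some coordinate is positive in $a_c^{(0)}$ and zero in all other initial anchors, then $\ip{a_c^{(t)}}{a_j^{(t)}}\to0$ for all $j\ne c$.}
\item[(iii)] \emph{For $d\ge C$, there is a nonempty open set of positive, linearly independent starts for which $a_1^{(t)}=a_2^{(t)}$ for all $t\ge1$.}
\end{enumerate}

So linear independence alone does not keep categories apart when features are nonnegative.

\section{Conclusion}

Under exact local training with normalized signed features, the anchors of FedFM-Lite follow a closed recursion. With weights at most $1/2$, or a common weight and temperature at least $1$, every linearly independent start converges to a regular simplex. The limiting Gram matrix then retains nothing about the data. These results concern anchors and local training features, and make no claim about the test accuracy of the averaged model. The main open question is global convergence without damping at temperatures below $1$.

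\appendices

\section{Proofs of Lemma 1 and Theorem 1}

\emph{Lemma 1.} Let $P_{cj}(u)$ be the weights in \eqref{eq:br} with $u$ in place of $h_c$. The function $\phi_c$ is convex on $\mathbb R^d$, and
\[
-\nabla\phi_c(u)=\beta\phi_c(u)\Big(a_c-\sum_{j\ne c}P_{cj}(u)a_j\Big).
\]
The bracket has inner product $\sum_{j\ne c}P_{cj}(u)(1-G_{cj})>0$ with $a_c$, since $A\in\Omega$. So the gradient never vanishes. A minimizer over the unit ball therefore lies on the sphere and satisfies \eqref{eq:br} with $\rho_c>0$ and $\ip{h_c}{a_c}>0$. Conversely, if a unit vector $h_c$ satisfies \eqref{eq:br} with $\rho_c>0$, convexity gives, for every unit $u$,
\begin{equation}\label{eq:growth}
\phi_c(u)-\phi_c(h_c)\ge\beta\rho_c\phi_c(h_c)\big(1-\ip u{h_c}\big)=\tfrac12\beta\rho_c\phi_c(h_c)\|u-h_c\|^2 .
\end{equation}
This proves uniqueness. The Hessian of the Lagrangian is $\nabla^2\phi_c+\beta\rho_c\phi_cI\succ0$, so the implicit function theorem gives analyticity.

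Finally, let $a_c,a_j$ be a farthest pair and $v=a_c-a_j$. Then $\ip{a_l}v\le\ip{a_c}v$ for all $l$, strictly for $l=j$. Hence $\ip{h_c}v>0$ by \eqref{eq:br}. Also $\ip{a_c}v>0$, so $\ip{\Psi(A)_c}v>0$. By symmetry $\ip{\Psi(A)_j}v<0$, and thus $\Psi(A)\in\Omega$. \done

\emph{Theorem 1.} The function $q_c$ is convex and $\nabla q_c(h_c)=-\nu_ch_c$. As in \eqref{eq:growth}, $q_c(u)-q_c(h_c)\ge\nu_c\|u-h_c\|^2/2$ for unit $u$. Averaging over $\mathcal B_{k,c}$ and using Jensen's inequality puts each report within $\sqrt{2\varepsilon/\nu_c}$ of $h_c$. The same holds for any convex combination of reports. \done

\section{Proof of Lemma 2}

\emph{Step 1: a midpoint inequality.} Let $a,b,u,v$ be unit vectors with $\ip au\ge0$ and $\ip bv\ge0$. Put $p=\mathsf N(a+u)$ and $p'=\mathsf N(b+v)$. We claim that
\begin{equation}\label{eq:mid}
\ip{a-b}{u-v}\le\|p-p'\|^2 .
\end{equation}
There is $\theta\in[0,\pi/4]$ with $(a+u)/2=p\cos\theta$ and $\|a-u\|/2=\sin\theta$. Define $\theta'$ likewise for $b,v$. By polarization and the reverse triangle inequality,
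\begin{align*}
\ip{a-b}{u-v}&=\|p\cos\theta-p'\cos\theta'\|^2-\Big\|\frac{a-u}2-\frac{b-v}2\Big\|^2\\
&\le\cos\theta\cos\theta'\,\|p-p'\|^2+(\cos\theta-\cos\theta')^2-(\sin\theta-\sin\theta')^2 .
\end{align*}
The last two terms together equal $-4\sin^2\frac{\theta-\theta'}2\cos(\theta+\theta')\le0$. This proves \eqref{eq:mid}.

\emph{Step 2: the doubled step.} Fix $c$ and drop the index. Let $\tau=\ip ah>0$, $w=(1-\gamma)a+\gamma h$ and $a^+=\mathsf N(w)$. Define the unit vector $u=2\ip a{a^+}a^+-a$, so that $a^+=\mathsf N(a+u)$. Since $\|w\|^2=1-2\gamma(1-\gamma)(1-\tau)$, expansion gives $u=\sigma a+yh$ with
\[
\sigma=\frac{1-2\gamma}{\|w\|^2},\qquad
y=\frac{2\gamma(1-\gamma+\gamma\tau)}{\|w\|^2},\qquad
1-y=\frac{(1-2\gamma)(1-2\gamma+2\gamma\tau)}{\|w\|^2}.
\]
For $\gamma\le1/2$ it follows that $\gamma\le y\le1$, $\sigma\ge1-y$ and $\ip au\ge0$. Adding a nonnegative multiple of $a_c$ to the argument cannot increase $\phi_c$, because $\ip{a_c}{a_j-a_c}\le0$. With convexity this gives
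\begin{equation}\label{eq:double}
\phi_c(u_c)\le\phi_c\big((1-y)a_c+yh_c\big)\le\phi_c(a_c)-\gamma_c\big(\phi_c(a_c)-\phi_c(h_c)\big).
\end{equation}

\emph{Step 3: summation.} By \eqref{eq:mid} and the AM--GM inequality,
\[
e^{-\beta\|a_c^+-a_j^+\|^2/2}\le e^{-\beta\ip{a_c-a_j}{u_c-u_j}/2}
\le\tfrac12e^{\beta\ip{u_c}{a_j-a_c}}+\tfrac12e^{\beta\ip{u_j}{a_c-a_j}} .
\]
Summing over ordered pairs gives $E(\Psi(A))\le\sum_c\phi_c(u_c)$. Now apply \eqref{eq:double}. \done

\section{Proof of Lemma 3}\label{app:deficit}

Let $m=\frac1C\sum_ca_c$ and $M_{cj}=\ip{h_c}{a_j}$. Let $\bar M_c$ and $V_c$ be the mean and variance of $M_{cj}$ for $j$ uniform among the $n$ indices $j\ne c$. Put
\[
s_c=\sum_jP_{cj}M_{cj}-\bar M_c,\qquad b_c=h_c-a_c+m,\qquad R_c=\ip{h_c}{b_c}=1-\ip{h_c}{a_c-m},
\]
and $R=\sum_cR_c$. Since $\sum_c\|a_c-m\|^2=C-C\|m\|^2$, we have
\begin{equation}\label{eq:R}
2R=\sum_c\|b_c\|^2+C\|m\|^2\ge0 .
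\end{equation}
Taking the inner product of \eqref{eq:br} with $h_c$ gives $\rho_c=M_{cc}-\bar M_c-s_c=\frac Cn(1-R_c)-s_c$. Therefore
\begin{equation}\label{eq:Delta}
\Delta=R+\frac nC\sum_cs_c .
\end{equation}

For $\zeta\ge0$, consider the distribution on $j\ne c$ proportional to $e^{\zeta M_{cj}}$. The derivative in $\zeta$ of the mean of $M_{cj}$ is its variance. This variance is at least $e^{-2\zeta}V_c$, because every probability is at least $e^{-2\zeta}/n$. Integrating over $[0,\beta]$,
\begin{equation}\label{eq:s}
s_c\ge\tfrac12(1-e^{-2\beta})V_c\ge\tfrac37\min\{1,\beta\}V_c\ge0 .
\end{equation}

For $j\ne c$ we have $G_{cj}=M_{cj}+\ip{m-b_c}{a_j}$ and $\bar M_c=\ip{h_c}m-1/n+R_c/n$. Hence
\[
|G_{cj}+1/n|\le|M_{cj}-\bar M_c|+2\|m\|+2\|b_c\| .
\]
Square and sum, then use \eqref{eq:R} and \eqref{eq:s}:
\[
\|G-G^*\|_F^2\le3n\sum_cV_c+24nR\le7n\max\{1,\alpha\}\sum_cs_c+24nR .
\]
The lemma follows from \eqref{eq:Delta}. \done

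For later use, put $J_c=\sum_{j\ne c}(P_{cj}-1/n)\log(nP_{cj})$. Then $J_c=\beta s_c$. Since $C/n\le3/2$, equation \eqref{eq:Delta} gives
\begin{equation}\label{eq:J}
\sum_cJ_c\le\tfrac32\beta\Delta .
\end{equation}

\section{Proof of Theorem 2}\label{app:global}

\emph{Part (i).} The energy attains its maximum only when all anchors coincide. By Lemma 2, the orbit stays in the compact set $\{E\le E(A^{(0)})\}\subset\Omega$. On this set, \eqref{eq:growth} and Lemma 2 give
\[
E(A)-E(\Psi(A))\ge\kappa_1\|H-A\|_F^2
\]
for some $\kappa_1>0$. The $c$th block of the Riemannian gradient $\grad E$ is twice the tangential gradient of $\phi_c$ at $a_c$. That tangential gradient is Lipschitz in its argument and vanishes at $h_c$. So $\|\grad E\|\le\kappa_2\|H-A\|_F$. Also $\|\Psi(A)-A\|_F\le\|H-A\|_F$, since $\Psi(A)_c$ lies on the short arc from $a_c$ to $h_c$. Writing $E_t=E(A^{(t)})$, we obtain
\begin{equation}\label{eq:strong}
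E_t-E_{t+1}\ge(\kappa_1/\kappa_2)\,\|\grad E(A^{(t)})\|\,\|A^{(t+1)}-A^{(t)}\|_F .
\end{equation}

We conclude as in~\cite{absil}. Let $E_t\downarrow E_\infty$. If $E_t=E_\infty$ for some $t$, the orbit is constant from then on. Otherwise use the \L{}ojasiewicz inequality for an analytic function on a compact analytic manifold: there are $\theta\in(0,1)$ and $\kappa_3>0$ with $\|\grad E\|\ge\kappa_3|E-E_\infty|^\theta$ whenever $|E-E_\infty|$ is small. By \eqref{eq:strong} and concavity, for large $t$ the step length is at most a constant times $(E_t-E_\infty)^{1-\theta}-(E_{t+1}-E_\infty)^{1-\theta}$. The orbit therefore has finite length and converges. At the limit $H=A$, so $\grad E=0$.

\emph{Part (ii).} Put $\Lambda=\diag(1/\rho_c)(I-P)$. Then $\Lambda\one=0$, and \eqref{eq:br} reads $H=\Lambda A$. Hence
\begin{equation}\label{eq:lin}
A^{(t+1)}=L_tA^{(t)},\qquad L_t=D_t(I-\Gamma+\Gamma\Lambda_t),
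\end{equation}
where the diagonal matrix $D_t$ normalizes the rows and has diagonal entries at least $1$. Let $X_t=L_{t-1}\cdots L_0$. Each $L_t$ is strictly diagonally dominant, so $X_t$ is invertible. Since $X_tA^{(0)}=A^{(t)}$ and $A^{(0)}$ has full row rank, the sequence $X_t$ is bounded.

From now on, quantities without a time index are evaluated at the limit. There $h_c=a_c$, so $L_t\to L=I+\Gamma(\Lambda-I)$. Also $P_{cj}=e^{\beta G_{cj}}/k_c$ for $j\ne c$, where $k_c=\sum_{j\ne c}e^{\beta G_{cj}}$. With $B=\diag(\rho_ck_c)$, the matrix $Z=B(\Lambda-I)$ is symmetric, and $L=I+\Gamma B^{-1}Z$. In particular $L$ is diagonalizable over $\mathbb R$.

Suppose $Z$ has a positive eigenvalue. By Sylvester's law of inertia, $L$ has an eigenvalue greater than $1$. Use the maximum norm in an eigenbasis of $L$. Write $v=v_++v_-$, where $v_+$ collects the eigenvalues of modulus greater than $1$. There is $b>1$ with $\|Lv_+\|\ge b\|v_+\|$, while $\|Lv_-\|\le\|v_-\|$. Choose $t_0$ with $\|L_t-L\|\le(b-1)/2$ for $t\ge t_0$. For such $t$, if $\|v_+\|\ge\|v_-\|$ then
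\[
\|(L_tv)_+\|\ge\tfrac{b+1}2\|v_+\|\ge\|(L_tv)_-\| .
\]
As $X_{t_0}$ is invertible, some $X_{t_0}z$ is a nonzero vector of this cone. Then $X_tz$ is unbounded, a contradiction.

So $Z\preceq0$, and all eigenvalues of $\Lambda=I+B^{-1}Z$ are real and at most $1$. One of them is $0$. Using $1/x\ge2-x$,
\[
n\ge\tr\Lambda=\frac nC\sum_c\frac1{x_c}\ge n+\frac nC\Delta .
\]
Thus $\Delta\le0$, and Lemma 3 gives $G=G^*$. \done

\section{Proof of Theorem 3}

Keep the notation of \eqref{eq:lin}, and put $N=(1-\gamma)I+\gamma\Lambda$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Lambda$ on $\mathbb R^C/\mathbb R\one$, and define
\[
g=\prod_{i=1}^n(1-\gamma+\gamma\lambda_i),\qquad\text{so that}\quad\det N=(1-\gamma)g .
\]
The matrix $\Lambda$ is the Laplacian of the complete directed graph with weights $w_{cj}=P_{cj}/\rho_c$. The matrix-forest theorem~\cite{forest} states that $\det(zI+\Lambda)=\sum_{\mathcal F}z^{C-|\mathcal F|}\prod_{(c,j)\in\mathcal F}w_{cj}$. Here $\mathcal F$ ranges over rooted spanning forests with edges directed toward the roots, and $|\mathcal F|\le n$ counts edges. Hence
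\begin{equation}\label{eq:forest}
g=\sum_{\mathcal F}(1-\gamma)^{n-|\mathcal F|}\gamma^{|\mathcal F|}\prod_{(c,j)\in\mathcal F}w_{cj}.
\end{equation}
So $g$ is positive and nondecreasing in each weight.

\emph{Step 1: the total growth is bounded.} For $\gamma<1$, the matrix $N$ has nonpositive off-diagonal entries and positive row sums $1-\gamma$. So $N^{-1}\ge0$ entrywise. It follows that $\adj N\ge0$ and $(\adj N)\one=g\one$. Both facts extend to $\gamma=1$ by continuity. Since $\adj D_t\ge I$ entrywise, and the adjugate reverses products,
\[
(\adj X_t)\one\ge\Big(\prod_{s<t}g_s\Big)\one .
\]
The matrix $Y=X_t(G^{(0)})^{1/2}$ satisfies $\tr YY^\top=C$. The operator norm of $\adj Y$ is the product of the $n$ largest singular values of $Y$, which is at most $(C/n)^{n/2}\le\sqrt e$. Also $\|\adj((G^{(0)})^{-1/2})\|\le(C/\det G^{(0)})^{1/2}$. Therefore
\begin{equation}\label{eq:budget}
\sum_{s<t}\log g_s\le\frac12\log\frac{eC}{\det G^{(0)}}\qquad\text{for all }t .
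\end{equation}
We next prove, in each of the two cases, that
\begin{equation}\label{eq:gain}
\log g\ge\gamma\Delta/150 .
\end{equation}

\emph{Step 2: the case $\alpha\ge1$.} If all weights equal $z/C$, then $g=(1-\gamma+\gamma z)^n$. At $z=1$, the terms of \eqref{eq:forest} thus form a probability distribution on forests with $\gamma n$ edges on average. By symmetry, each directed edge has probability $\gamma/C$. Since $Cw_{cj}=nP_{cj}/x_c$, Jensen's inequality gives
\[
\log g\ge\frac\gamma C\sum_{c\ne j}\log(Cw_{cj})
=\frac{\gamma n}C\sum_c\Big(-\log x_c+\frac1n\sum_{j\ne c}\log(nP_{cj})\Big).
\]
For $p=e^{-y}$, the ratio of $p-1-\log p$ to $(p-1)\log p$ is $1/(1-e^{-y})-1/y$. Its derivative is $y^{-2}-(2\sinh(y/2))^{-2}\ge0$, and its value at $y=2$ is below $0.66$. We apply this to $p=nP_{cj}\ge e^{-2}$. As $\sum_{j\ne c}(nP_{cj}-1)=0$, we get $\frac1n\sum_{j\ne c}\log(nP_{cj})\ge-0.66J_c$. With $-\log x\ge1-x$ and \eqref{eq:J},
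\[
\log g\ge\frac{\gamma n}C(\Delta-0.99\Delta)\ge\gamma\Delta/150 .
\]

\emph{Step 3: the case $\alpha<1$ and $\gamma\le\alpha/16$.} Put $y_c=\min\{1/x_c,3\}$ and $\tilde\Lambda=\frac nC\diag(y_c)(I-P)$. Replacing $\Lambda$ by $\tilde\Lambda$ increases no weight, so it does not increase $g$. By Gershgorin's theorem, the eigenvalues $\tilde\lambda_i$ satisfy $\gamma|\tilde\lambda_i-1|\le5\gamma\le1/2$. Since $\log|1+z|\ge\operatorname{Re}z-|z|^2$ for $|z|\le1/2$,
\[
\log g\ge\gamma(\tr\tilde\Lambda-n)-\gamma^2\sum_{i=1}^n|\tilde\lambda_i-1|^2 .
\]
Let $U$ have zero diagonal and off-diagonal entries $1/n$, and let $\Pi=\frac nC(I-U)=I-\one\one^\top/C$. The matrix
\[
\tilde\Lambda-\Pi=\tfrac nC\big(\diag(y_c-1)(I-P)+U-P\big)
\]
has eigenvalues $0$ and $\tilde\lambda_i-1$. Each row of $I-P$ has squared norm at most $2$. Row $c$ of $U-P$ has squared norm at most $J_c$, because the logarithm has slope at least $1$ on $(0,1]$. By Schur's inequality,
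\[
\sum_i|\tilde\lambda_i-1|^2\le\|\tilde\Lambda-\Pi\|_F^2\le\frac nC\sum_c\big(4(y_c-1)^2+2J_c\big).
\]
As $4\gamma\le1/4$, we obtain
\[
\log g\ge\frac{\gamma n}C\sum_c\Big(y_c-1-\tfrac14(y_c-1)^2-2\gamma J_c\Big).
\]
Now $y_c-1-\frac14(y_c-1)^2\ge1-x_c$. Indeed, if $y_c=1/x_c$ the difference is $(y_c-1)^2(1/y_c-1/4)\ge0$, and if $y_c=3$ the left side is $1$. By \eqref{eq:J}, $2\gamma\sum_cJ_c\le3\Delta/16$. This proves \eqref{eq:gain}.

Combining \eqref{eq:budget}, \eqref{eq:gain} and Lemma 3 gives the stated bound. In particular $G^{(t)}\to G^*$, so $\dist(A^{(t)},\mathcal S)\to0$ by compactness. Convergence of $A^{(t)}$ follows from Theorem 4, whose proof is independent of this one. \done

\section{Proofs of Theorem 4 and Corollary 1}

\emph{Theorem 4.} Fix $A\in\mathcal S$. Let $\mathcal V$ be the $n$-dimensional span of the anchors, $\mathsf P_{\mathcal V}$ the projection onto it, and $\mathsf p_c$ the projection onto $a_c^\perp$. Then $\sum_ja_j=0$ and $\sum_ja_ja_j^\top=\frac Cn\mathsf P_{\mathcal V}$. Equation \eqref{eq:br} holds with $h_c=a_c$, $P_{cj}=1/n$ and $\rho_c=C/n$, so $\Psi$ fixes $A$.

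Let $\delta_c\perp a_c$ be a perturbation with mean $\bar\delta$, and let $\xi=DH(A)\delta$. The derivative of $P_{cj}$ is $\frac\beta n(\ip{\xi_c}{a_j}+\ip{a_c}{\delta_j})$ plus a term independent of $j$. Differentiate \eqref{eq:br} and apply $\mathsf p_c$. That term drops out because $\mathsf p_c\sum_{j\ne c}a_j=0$. After division by $C/n$ we get
\begin{equation}\label{eq:jac}
\xi_c+\frac\beta n\mathsf P_{\mathcal V}\xi_c=\delta_c-\mathsf p_c\bar\delta-\frac\beta C\,\mathsf p_c\sum_j\ip{a_c}{\delta_j}a_j .
\end{equation}
Note that $\mu=(n-\beta)/(n+\beta)$. We solve \eqref{eq:jac} on four subspaces.
\begin{enumerate}
\item[(a)] If all $\delta_c\in\mathcal V^\perp$, then $\xi_c=\delta_c-\bar\delta$. The eigenvalue is $1$ on mean-zero perturbations and $0$ on constant ones.
\item[(b)] If $\delta_c=Wa_c$ with $W$ skew on $\mathcal V$, the sum in \eqref{eq:jac} is $-\frac Cn\delta_c$, so $\xi=\delta$. The dimension is $n(n-1)/2$.
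\item[(c)] If $\delta_c=Sa_c$ with $S$ symmetric on $\mathcal V$ and all $\ip{a_c}{Sa_c}=0$, the sum is $\frac Cn\delta_c$, so $\xi=\mu\delta$. The dimension is at least $n(n+1)/2-C=C(C-3)/2$.
\item[(d)] If $\delta_c=\mathsf p_cv$ with $v\in\mathcal V$, then $\bar\delta=(1-1/n)v$ and the projected sum is $\frac C{n^2}\delta_c$. So $\xi=(\mu/n)\delta$. The dimension is $n$.
\end{enumerate}
These subspaces are mutually orthogonal. For (b) and (c) this follows from $\tr W^\top S=0$, and for (d) against either it follows from $\sum_ca_c=0$. The dimensions listed in (b)--(d) add up to $C(n-1)$, the dimension of all perturbations within $\mathcal V$. So the list is complete and the dimension in (c) is exact.

Hence $I-DH$ is symmetric with spectrum in $[0,2)$. Its kernel consists of (b) and the mean-zero part of (a). These are the infinitesimal rotations, which form the tangent space of $\mathcal S$. Now $D\Psi=I-\Gamma(I-DH)$ is self-adjoint for the weighted inner product $\sum_c\ip{\delta_c}{\delta_c'}/\gamma_c$. Since $0\prec\Gamma\preceq I$, the operator $\Gamma(I-DH)$ also has spectrum in $[0,2)$, and it has the same kernel. So $D\Psi$ has norm $r<1$ on the weighted orthogonal complement of the tangent space. By rotation invariance, $r$ is the same at every point of $\mathcal S$. For a common weight, (a)--(d) give the stated value.

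Taylor expansion at the nearest point of $\mathcal S$ now gives the inequality of the theorem. Perturbing along an extremal eigenvector shows that $r$ cannot be lowered. Near $\mathcal S$ the distance therefore decays geometrically. Since $\|\Psi(A)-A\|_F=O(\dist(A,\mathcal S))$, the orbit converges. \done

\emph{Corollary 1.} Choose $r'\in(r,1)$ and a set $\mathcal U=\{\dist(\cdot,\mathcal S)\le\eta\}\subset\Omega$ on which $\Psi$ contracts the distance by $r'$. The exact orbit reaches the interior of $\mathcal U$ at some time $t_0$. The vectors normalized in \eqref{eq:psi} have norm at least $1/\sqrt2$, and $\nu_c$ is continuous and positive. By \eqref{eq:err}, an inexact round differs from $\Psi$ by $O(\sqrt\varepsilon)$, uniformly on compact subsets of $\Omega$. For small $\varepsilon$, the inexact orbit is therefore in $\mathcal U$ at time $t_0$. In $\mathcal U$,
\[
\dist(A^{(t+1)},\mathcal S)\le r'\dist(A^{(t)},\mathcal S)+\kappa'\sqrt\varepsilon .
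\]
If $\kappa'\sqrt\varepsilon\le(1-r')\eta$, the orbit stays in $\mathcal U$, and the limit superior of its distance is at most $\kappa'\sqrt\varepsilon/(1-r')$. Finally, $G$ is Lipschitz in $A$. \done

\section{Proofs of Propositions 1 and 2}

\emph{Proposition 1.} Suppose $H=\Psi(A)$ and $A=\Psi(H)$. Put $\delta_c=a_c-h_c$ and $W_{cj}=e^{\beta M_{cj}}$, with $M_{cj}=\ip{h_c}{a_j}$. Applying \eqref{eq:br} to both rounds gives $\omega_c,\omega'_j>0$ with
\[
\omega_ch_c=\sum_{j\ne c}W_{cj}(a_c-a_j),\qquad \omega_j'a_j=\sum_{c\ne j}W_{cj}(h_j-h_c).
\]
Take inner products with $-\delta_c$ and $\delta_j$ respectively, and add all the equations. We have $1-M_{cc}=\|\delta_c\|^2/2$ and $\ip{a_c}{a_j}+\ip{h_c}{h_j}=\ip{\delta_c}{\delta_j}+M_{cj}+M_{jc}$. Hence
\[
\frac12\sum_c(\omega_c+\omega_c')\|\delta_c\|^2
=-\frac12\sum_{c\ne j}W_{cj}\|\delta_c-\delta_j\|^2-\sum_{c<j}(W_{cj}-W_{jc})(M_{cj}-M_{jc}).
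\]
The right side is nonpositive because the exponential is increasing. So every $\delta_c$ is zero. \done

\emph{Proposition 2.} (i) Minimize $\phi_c$ over the convex set $\{u\ge0,\ \|u\|\le1\}$. A minimizer $h$ maximizes $\ip v\cdot$ over this set, where $v=a_c-\sum_{j\ne c}P_{cj}(h)a_j$. Since $\ip v{a_c}>0$, the positive part $[v]_+$ is nonzero, and $h=[v]_+/\rho_c$ with $\rho_c=\|[v]_+\|$. The minimizers form a convex subset of the sphere, so there is only one. If $a_c(i)=0$ then $v(i)\le0$, so $h(i)=0$.

(ii) Let $i$ be the given coordinate. It stays zero in the other anchors. So $a_c^{(t+1)}(i)=a_c^{(t)}(i)/\rho_c^{(t)}$, and the orbit stays in $\Omega$. Since $0\le[v]_+\le a_c$, we have $\rho_c\le1$. Since $a_c^{(t)}(i)\le1$,
\[
\sum_t\big(1-\rho_c^{(t)}\big)\le-\sum_t\log\rho_c^{(t)}\le-\log a_c^{(0)}(i).
\]
In the notation of Appendix~\ref{app:deficit}, $\rho_c=\ip{h_c}v=M_{cc}-\bar M_c-s_c$, and $s_c\ge0$ as in \eqref{eq:s}. Thus $1-\rho_c\ge\frac12\|h_c-a_c\|^2+\bar M_c$. All $M_{cj}$ are nonnegative, so $\|h_c-a_c\|\to0$ and $M_{cj}\to0$ for $j\ne c$. The claim follows.

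(iii) Let $e_1$ be the first coordinate vector. Take any positive configuration sufficiently close to $a_1=a_2=e_1$ and $a_3=\dots=a_C=\mathsf N(0,1,\dots,1)$. Every $P_{cj}$ with $j\ne c$ is at least $e^{-\beta}/n$. For $c=1,2$, all coordinates of $v$ except the first are then negative, so $h_1=h_2=e_1$. For $c\ge3$, the first coordinate of $v$ is negative, so $h_c(1)=0$. By (i) these relations persist, and the orbit stays in $\Omega$. For $d\ge C$, the linearly independent configurations are open and dense among these starts. \done

\end{document}
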